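# Selective Regression via Testing without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective regressor should abstain wherever the conditional variance reaches the abstention cost $\lambda$. Existing tests of this condition assume a smooth mean and variance, and known impossibility theorems suggest that some such assumption is necessary. We show that in the heteroskedastic Gaussian model none is. A rule that counts large residuals accepts an input of variance at least $\lambda$ with probability at most $\beta$, for every sample size, design, mean and variance. We determine the price of this guarantee in Chow risk for each distribution separately, and the rule attains it. The worst-case price over learnable distributions is $(1+o(1))\lambda\log(1/\beta)/\log n$ as $\beta\to0$. If the mean is known to be $s$-Hölder in dimension $d$ and the variance is only bounded, the price for $\beta\ge n^{-1/2}$ has exact order
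$$\min_{k=2,4,6,\dots}\ \beta^{-1/k}\max\big\{n^{-4s/(4s+d)},\,n^{-1/(2k)}\big\}.$$
For polynomially small $\beta$, the exponent of this rate has infinitely many phase transitions in $s$.

**Keywords:** selective regression, prediction with abstention, hypothesis testing, distribution-free inference, minimax rates

## 1. Introduction

A model that can pass its input to a human needs evidence before it answers by itself. In regression with abstention cost $\lambda$, the best rule answers at $x$ exactly when the conditional variance $\sigma^2(x)$ is below $\lambda$. Noskov, Fishkov and Panov (2023) proposed to answer only when the data refute the hypothesis $H_0\colon\sigma^2(x)\ge\lambda$. The level of their test rests on smoothness of the mean and the variance, which cannot be verified, least of all on learned features. We ask whether the test can have a true level without smoothness, and what this costs.

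**Related Works.** The risk we use is due to Chow (1970). Zaoui et al. (2020) analysed plugin rules for regression. Noskov et al. (2023) built a kernel test of asymptotic level $\beta$ and bounded its risk when the mean and the variance have bounded Hessians. Variance estimation under smoothness is studied by Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). Conformal methods need no smoothness, but they control an average loss over the accepted inputs (Jin and Candès, 2023; Angelopoulos et al., 2024; Bai and Jin, 2026). An average can be small while a fixed share of the accepted inputs is too noisy.

For statements about individual inputs, the known results without smoothness are mostly negative. Exact conditional coverage is impossible (Lei and Wasserman, 2014). Confidence intervals for a conditional probability, median or bounded mean cannot shrink under a non-atomic design (Barber, 2020; Medarametla and Candès, 2021; Lee and Barber, 2021). The closest positive result is by Kotekal and Kundu (2023). On a one-dimensional grid with a Hölder mean, they use Gaussian fourth moments to test homoskedasticity against arbitrary variance profiles. Their separation rate contains the term $n^{-1/4}$ that appears in our case $k=2$. They test one global hypothesis at a fixed level, and do not treat abstention or arbitrary means.

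We borrow several tools:

- The exchangeability argument is that of conformal risk control, and the reduction to a latent model follows Barber (2020).
- Luo and Gao (2024) obtain logarithmic rates from extreme quantiles and truncated densities in Huber's model.
- Quadratic statistics for confidence sets appear in Robins and van der Vaart (2006), and the rate $n^{-4s/(4s+d)}$ in Robins et al. (2008).
- Moment matching by Gaussian quadrature is used by Wu and Yang (2020).
- The lower bound in Theorem 1(c) is a detection bound of Cai, Jeng and Jin (2011), which we reprove.

**Setup.** We keep the Gaussian model of Noskov et al. (2023) and drop the assumptions on its ingredients. A rule must rarely accept an input with $\sigma^2(X)\ge\lambda$, whatever the distribution. Subject to this, it should have small Chow risk when the mean and the variance can be learned.

Our main **contributions** are as follows.

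- We give a test of $H_0$ with finite-sample level for arbitrary measurable mean and variance and arbitrary design. It works on top of any fitted model. Hypotheses of this one-sided form are essentially the only ones that can be tested in this generality.
- We characterize the best achievable risk at every distribution with non-atomic design. Accepting an input of variance $v<\lambda$ uses about $(n\beta)^{-(\lambda-v)/v}$ of the error budget per unit of probability, and no rule can use less.
- We find the minimax price when only the mean is smooth, for every smoothness and dimension; see Table 1. The optimal statistic is a Hermite polynomial whose degree grows as the mean gets rougher.

Section 2 states the problem and Section 3 gives the two procedures. Section 4 contains the main theorems, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2. Regression with Abstention at a Guaranteed Level

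We observe $n$ independent copies of $(X,Y)$ and then a fresh input $X$. A rule is a predictor $\hat f$ together with a possibly randomized indicator $\hat\alpha$, where $\hat\alpha(x)=1$ means abstention.

**Model 1.** The class $\mathcal G$ consists of all laws with $Y\mid X\sim\mathcal N(f(X),\sigma^2(X))$. The law $P_X$ on $\mathbb R^d$ is arbitrary, and so are the Borel functions $f$ and $\sigma^2\ge0$.

Let $\mathcal H(s,L)$ be the Hölder ball on $[0,1]^d$: partial derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are $(s-\lceil s\rceil+1)$-Hölder with constant $L$. Fix $L\ge\max\{1,\lambda\}$.

**Model 2.** The class $\mathcal G_s\subset\mathcal G$ consists of the laws with $f\in\mathcal H(s,L)$ and $\sigma^2\le L$ for which $X$ has a density $p$ on $[0,1]^d$ with $1/L\le p\le L$. Neither $\sigma^2$ nor $p$ need be continuous.

Abstention costs $\lambda$ and a prediction costs its squared error. The optimal rule is $f$ with $\alpha=\mathrm I\{\sigma^2\ge\lambda\}$, and the expected excess risk is (Zaoui et al., 2020; Noskov et al., 2023)
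$$\mathcal E_P=\mathbb E\big[(\hat f-f)^2(X)\,\mathrm I\{\hat\alpha(X)=0\}\big]+\mathbb E\big[|\sigma^2(X)-\lambda|\,\mathrm I\{\hat\alpha(X)\ne\alpha(X)\}\big].$$

A level at one fixed $x$ cannot be guaranteed without smoothness, since changing $\sigma^2$ at a single point need not change the law of the data. Following Barber (2020), we average over the input. A rule has **level $\beta$ over a class $\mathcal C$** if
$$\mathbb P\big(\hat\alpha(X)=0,\ \sigma^2(X)\ge\lambda\big)\le\beta\qquad\text{for all }P\in\mathcal C. \tag{1}$$

One could put any other hypothesis about $(f(X),\sigma^2(X))$ in (1). The next proposition shows that this leads to nothing new.

**Proposition 1.** Let $\Theta_0$ be a Borel set containing $(\mu,\tau^2)$ with $\tau>0$. Suppose that $\mathbb P(\hat\alpha(X)=0,\ (f(X),\sigma^2(X))\in\Theta_0)\le\beta$ throughout $\mathcal G$. Let $X$ be non-atomic and let $Y\sim\mathcal N(\mu',v)$ be independent of $X$, with $v>\tau^2$. Then for every $n$,
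$$\mathbb P(\hat\alpha(X)=0)\le\beta\,\frac{\sqrt v}{\tau}\exp\frac{(\mu'-\mu)^2}{2(v-\tau^2)}.$$

Thus a hypothesis with positive variances can be refuted consistently at all levels against $\mathcal N(\mu',v)$ only if it is contained in $\{\sigma^2\ge v\}$. Neither the mean nor a lower bound on the variance can be certified. Abstention needs an upper bound on the variance, which is the one case left open.

## 3. Abstention via Testing of Residuals

In this section $\hat f$ and $\hat\sigma^2\ge0$ are base estimators fitted on separate data, and we treat them as fixed. The residuals on the sample are $R_i=Y_i-\hat f(X_i)$.

### 3.1 Construction of the Test

Let $Z$ be standard normal and $\Psi(z)=\mathbb P(|Z|>z)$. For $N>1$ define $z_N$ by $\Psi(z_N)=1/N$, and put $w=z_N\sqrt\lambda$. Shifting a centred normal variable, or increasing its variance, makes it more likely to leave $[-w,w]$. Hence, however wrong $\hat f$ is,
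$$\sigma^2(x)\ge\lambda\quad\Longrightarrow\quad\mathbb P\big(|Y-\hat f(X)|>w\mid X=x\big)\ge1/N. \tag{2}$$
A region with few large residuals therefore contains few noisy inputs.

### 3.2 Abstention Algorithm

Give each input the score $(\hat\sigma^2(x),U)$, where $U$ is a fresh uniform variable, and order scores lexicographically.

> **Algorithm 1: Tail test**
>
> **Input:** the sample, $\hat f,\hat\sigma^2,\lambda,\beta$, and an integer $1\le q<\beta(n+1)$.
>
> 1. Set $N=\beta(n+1)/q$ and $w=z_N\sqrt\lambda$. Flag the sample points with $|R_i|>w$.
> 2. Accept $x$ if $\hat\sigma^2(x)<\lambda$ and fewer than $q$ flagged points have a smaller score than $x$. Otherwise abstain.

**Proposition 2.** For all base estimators, Algorithm 1 has level $\beta$ over $\mathcal G$.

### 3.3 Using Smoothness of the Mean

Define polynomials $H_l$ by $e^{tm+t^2u/2}=\sum_{l\ge0}H_l(m,u)t^l/l!$. Then $H_l(\cdot,-v)$ is the Hermite polynomial for $\mathcal N(0,v)$. Write $m=f-\hat f$ and $u=\sigma^2-\hat\sigma^2$. The generating function gives
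$$\mathbb E\big[H_l(R_i,-\hat\sigma^2(X_i))\mid X_i\big]=H_l(m(X_i),u(X_i)). \tag{3}$$
For $l=2k$ with $k$ even and $m=0$, the right side is a positive multiple of $|u|^k$. So the error of the variance predictor can be measured with one response per input. The error $m$ can cancel this signal, and we add a second statistic to prevent that. Set
$$\rho=n^{-4s/(4s+d)},\qquad \kappa_k=\max\{\rho^k,n^{-1/2}\}.$$
Let $\Pi_j$ be the projection of $L^2[0,1]^d$ onto piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-j}$. Let $J$ be the least integer with $2^{-2Js}\le\rho$, and let $G$ be the kernel of $\sum_{j=1}^J2^{-2js(k-1)}\Pi_j$.

> **Algorithm 2: Moment test**
>
> **Input:** the sample, $\hat f\in\mathcal H(s,L)$, $\hat\sigma^2$ with values in $[0,L]$, $\lambda$, $\beta$, and an even $k\ge2$.
>
> 1. Compute
> $$T=\frac1n\sum_iH_{2k}(R_i,-\hat\sigma^2(X_i))+\frac{C_1}{n(n-1)}\sum_{i\ne i'}R_iR_{i'}G(X_i,X_{i'}).$$
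> 2. Set $\hat\delta=\{C_2(T_++\kappa_k)/\beta\}^{1/k}$. Accept $x$ if $\hat\sigma^2(x)+\hat\delta\le\lambda$. Otherwise abstain.

**Proposition 3.** There are constants $C_1,C_2,C$, depending only on $s,d,L,k$, such that for all $n\ge2$ and $P\in\mathcal G_s$,
$$\mathbb P\big(|u(X)|+m^2(X)\ge\hat\delta\big)\le\beta,\qquad \mathbb E\hat\delta\le C\Big(\frac{\kappa_k+\mathbb Em^2(X)+\mathbb Eu^2(X)}{\beta}\Big)^{1/k}.$$

In particular, Algorithm 2 has level $\beta$ over $\mathcal G_s$. It even satisfies (1) with $\sigma^2(X)$ replaced by the whole conditional risk $\sigma^2(X)+m^2(X)$.

## 4. Theoretical guarantees

The level is required over a large class, while the risk is measured on a class $\mathcal S\subset\mathcal G$ on which learning is possible. Let $P_v$ be the law with $X$ uniform on $[0,1]^d$ and $Y\sim\mathcal N(0,v)$ independent of $X$.

**Assumption 1.** The class $\mathcal S$ contains $P_v$ for all $0<v<\lambda$, and its members satisfy $|f|\le L$ and $\sigma^2\le L$. For some constant $A$ there are estimators such that, uniformly over $\mathcal S$, the bound $\|\hat f-f\|_\infty+\|\hat\sigma^2-\sigma^2\|_\infty\le An^{-1/4}$ holds with probability at least $1-An^{-1/2}$.

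A standard example is $f,\sigma^2\in\mathcal H(t,L)$ with $t>d/2$ and a density bounded above and below on the cube, using local polynomial regression of $Y$ and $Y^2$. Define the price of the guarantee by
$$\mathfrak R_n(\beta,\mathcal C)=\inf\Big\{\sup_{P\in\mathcal S}\mathcal E_P:\ \text{the rule has level }\beta\text{ over }\mathcal C\Big\}.$$

**Theorem 1.** Let Assumption 1 hold and let $n$ be large. In (b) and (c), let $\mathcal S\subset\mathcal G_s$.

**(a)** Fix $b_0<1$. Uniformly in $n^{-b_0}\le\beta\le1/32$, we have $\mathfrak R_n(\beta,\mathcal G)\asymp\log(1/\beta)/\log n$. If also $\beta\to0$, then
$$\mathfrak R_n(\beta,\mathcal G)=(1+o(1))\,\lambda\,\frac{\log(1/\beta)}{\log n}.$$

**(b)** Uniformly in $n^{-1/2}\le\beta\le1/32$,
$$\mathfrak R_n(\beta,\mathcal G_s)\asymp r_n(\beta):=\min_{k=2,4,6,\dots}(\kappa_k/\beta)^{1/k}.$$

**(c)** If $\beta=n^{-b}$ with $1/2<b<1$, then $\mathfrak R_n(\beta,\mathcal G_s)\to b\lambda$.

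Algorithm 1 attains (a) and (c), and Algorithm 2 attains (b).

Let $K$ be the largest even integer with $\rho^K\ge n^{-1/2}$, that is, $K=2\lfloor(4s+d)/(16s)\rfloor$. The terms defining $r_n(\beta)$ are nonincreasing for $k\le K$ and nondecreasing for $k\ge K+2$. So the optimal $k$ is $K$ or $K+2$, which gives Table 1.

| Level holds over | fixed $\beta$ | $\beta=n^{-b}$, $0<b<\frac12$ | $\beta=n^{-b}$, $\frac12<b<1$ |
|---|---|---|---|
| $\mathcal G$ | $1/\log n$ | $b\lambda$ | $b\lambda$ |
| $\mathcal G_s$, $s>d/12$ | $n^{-1/4}$ | $n^{-(1-2b)/4}$ | $b\lambda$ |
| $\mathcal G_s$, $\frac d{8K+12}<s\le\frac d{8K-4}$, $K\ge2$ | $n^{-\frac{4s}{4s+d}}$ | $\min\{n^{-\frac{4s}{4s+d}+\frac bK},\,n^{-\frac{1-2b}{2K+4}}\}$ | $b\lambda$ |

*Table 1: The price of the guarantee. Entries $b\lambda$ are limits, and the others are exact orders.*

Any positive smoothness of the mean turns the logarithmic rate into a polynomial one. Smoothness beyond $d/12$ brings no further gain. For $0<b<1/2$ the exponent of $r_n$ is a staircase in $s$: for each even $k$ it has a plateau of height $(1-2b)/(2k)$ starting at $s=d/(8k-4)$, and it increases strictly between plateaus. For $b>1/2$, even knowing the mean exactly does not change the limit.

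Part (a) follows from a more precise result that holds at each distribution. Define the *price* of the variance $v$ by
$$c_N(v)=N\,\Psi\big(z_N\sqrt{\lambda/v}\big),\qquad c_N(0)=0.$$
It increases in $v$ and equals one at $v=\lambda$. We show in Appendix A.1 that
$$\sqrt{v/\lambda}\;e^{-z_N^2(\lambda-v)/(2v)}\le c_N(v)\le e^{-z_N^2(\lambda-v)/(2v)},\qquad 0<v\le\lambda. \tag{4}$$
Here $z_N^2/2\sim\log N$. Put $\Delta^+=(\lambda-\sigma^2(X))_+$ and consider the knapsack problem
$$V_P(N,\beta)=\inf\big\{\mathbb E[(1-a(X))\Delta^+]:\ 0\le a\le1,\ \ \mathbb E[a(X)\,c_N(\sigma^2(X))]\le\beta\big\}.$$
Its solution accepts inputs in increasing order of variance, until the budget $\beta$ is spent or the variance reaches $\lambda$.

**Theorem 2.** Let $P\in\mathcal G$ and $0<\gamma\le1/4$.

**(a)** Let $P_X$ be non-atomic and $n\beta\ge1$. Every rule of level $\beta$ over $\mathcal G$, even one designed for this $P$, satisfies
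$$\mathcal E_P\ge\mathbb E[\Delta^+\hat\alpha(X)]\ge(1-\gamma)\,V_P\big(5n\beta/\gamma^3,\ (1+\gamma)\beta\big).$$

**(b)** Let $\beta\le1/2$, $q\ge1/\gamma$ and $N=\beta(n+1)/q\ge4$. Suppose that $\|\hat f-f\|_\infty\le\eta\sqrt\lambda$ and $\|\hat\sigma^2-\sigma^2\|_\infty\le\eta\lambda$, where $\eta\le\gamma/(200\log^2n)$. Then Algorithm 1 satisfies
$$\mathcal E_P\le V_P\big(N,\ (1-3\gamma)\beta\big)+\lambda\big(3\eta+e^{-\gamma^2q/2}\big).$$

The two bounds involve the same function, with a change of sample size by a factor depending only on $\gamma$ and $q$, and a small relative change of level. The base estimators need only logarithmic accuracy. For fixed $P$ and $\beta$, dominated convergence gives $V_P(N,\beta)=0$ for all large $N$. The guarantee then eventually costs nothing beyond the remainder in (b).

### 4.1 Sketch of the Proof

For Theorem 2(a), note that $c_N(v)$ times the $\mathcal N(0,\lambda)$ density fits under the $\mathcal N(0,v)$ density on $[-w,w]$. A rough mean can generate the remaining mass. So a fraction $c_N(v)$ of noisy inputs can hide among inputs of variance $v$, and only responses beyond $w$ reveal them. Algorithm 1 counts exactly those responses.

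For the lower bound in Theorem 1(b), we raise or lower the variance by $\Delta$ on rare small cubes. This changes only the Hermite moments whose degree is a multiple of four. On the other cubes we add bumps of height about $\sqrt\rho$ to the mean, which is the largest height that close pairs of observations cannot detect. The bumps are chosen to cancel the moments of degrees $4,8,\dots,2K$. The cancellation is possible when $\beta\Delta^K\lesssim\rho^K$, and the first uncancelled moment is invisible when $\beta\Delta^{K+2}\lesssim n^{-1/2}$. These two constraints give the two candidates in $r_n(\beta)$.

## 5. Examples

**The true level of kernel rules.** Suppose that a rule accepts with probability tending to one under $P_v$, where $v=\lambda-\log^{-2}n$. The plugin rule and the kernel test of Noskov et al. (2023) both do so with the usual bandwidths. By (4), $c_N(v)\to1$ when $N\asymp n$. Theorem 2(a) then rules out every fixed level below one. So the worst-case false acceptance probability of such a rule over $\mathcal G$ tends to one, whatever its nominal level.

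**A sharp threshold for the level.** Suppose that $\sigma^2(X)$ has a density $g$ that is continuous and positive at $\lambda$. Let $\beta=\theta\lambda g(\lambda)/\log n$ and $\log N\sim\log n$. By (4), the inputs with $\Delta^+>t\lambda/\log n$ have total price $(1+o(1))\lambda g(\lambda)e^{-t}/\log n$. Hence $V_P=0$ for large $n$ if $\theta>1$, while for $\theta<1$,
$$V_P\sim\frac{g(\lambda)\lambda^2}{2}\cdot\frac{\log^2(1/\theta)}{\log^2n}.$$
By Theorem 2, in the latter case this is the optimal excess risk to first order, provided $\eta=o(\log^{-2}n)$.

**Other noise.** Proposition 2 uses only (2). So Algorithm 1 remains valid for symmetric unimodal noise whose standardized tail at $z_N$ is at least the Gaussian one.

## 6. Conclusion

In the heteroskedastic Gaussian model, the hypothesis behind selective regression can be tested without any smoothness. We have determined the cost of doing so at each distribution, and the minimax cost when only the mean is smooth. Three questions remain. Theorem 1(b) is sharp for classes learnable at rate $n^{-1/4}$, and slower learning may create further regimes. We have not treated levels over classes with a prescribed smoothness of the variance. Finally, the level refers to inputs drawn from $P_X$, and under a covariate shift we only know that it grows by at most the supremum of the density ratio.

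## Appendix A. Proofs

### A.1 Notation and Gaussian Tails

We write $\phi_v$ for the $\mathcal N(0,v)$ density and $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$ and that $\mathrm{Hel}^2$ is subadditive over products. Since
$$\sqrt{\pi/2}\;e^{y^2/2}\Psi(y)=\int_0^\infty e^{-yt-t^2/2}dt=\frac1y\int_0^\infty e^{-t-t^2/(2y^2)}dt,$$
the function $e^{y^2/2}\Psi(y)$ decreases and $ye^{y^2/2}\Psi(y)$ increases on $(0,\infty)$. This gives (4), and also $\Psi(y)\le e^{-y^2/2}$.

**Lemma 1.** Let $4\le N\le n$, $0<\gamma\le1$ and $0\le\varepsilon\le\gamma\lambda/(40\log^2n)$. Then $c_N(v+\varepsilon)\le(1+\gamma)c_N(v)+1/n$ for all $v\ge0$.

*Proof.* We may assume that $c_N(v+\varepsilon)>1/n$. Put $y^2=z_N^2\lambda/(v+\varepsilon)$. Then $\Psi(y)>n^{-2}$, so $y^2<4\log n$. As $z_N\ge1$, we get $v+\varepsilon>\lambda/(4\log n)$, and hence $v>\lambda/(8\log n)$. Monotonicity of $ye^{y^2/2}\Psi(y)$ yields
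$$\frac{c_N(v+\varepsilon)}{c_N(v)}\le\exp\frac{\varepsilon(1+y^2)}{2v}\le\exp\frac{20\,\varepsilon\log^2n}{\lambda}\le e^{\gamma/2}\le1+\gamma.\qquad\blacksquare$$

### A.2 Latent Parameters and Proof of Proposition 1

**Lemma 2.** Let $P_X$ be non-atomic and let $\Theta,\Theta_0\subset\mathbb R\times[0,\infty)$ be Borel. Suppose that $\mathbb P(\hat\alpha(X)=0,\ (f,\sigma^2)(X)\in\Theta_0)\le\beta$ for all laws in $\mathcal G$ with design $P_X$ and with $(f,\sigma^2)$ taking values in $\Theta$. Let $(X_i,\theta_i,Y_i)$, $i\le n+1$, be i.i.d., where $X_i\sim P_X$, the variable $\theta_i\in\Theta$ has any conditional law given $X_i$, and $Y_i\mid X_i,\theta_i\sim\mathcal N(\theta_i)$. Then the rule computed from $(X_i,Y_i)_{i\le n}$ satisfies
$$\mathbb P(\hat\alpha(X_{n+1})=0,\ \theta_{n+1}\in\Theta_0)\le\beta.$$

*Proof.* Write $\theta_i=g(X_i,U_i)$, with $g$ Borel and $\Theta$-valued and with independent uniform $U_i$. Partition $\mathbb R^d$ into cubes of side $h$ and attach an independent uniform $U_Q$ to each cube $Q$. Set $(f,\sigma^2)(x)=g(x,U_Q)$ for $x\in Q$. The hypothesis applies to every realization, and so to their average. When $X_1,\dots,X_{n+1}$ lie in distinct cubes, the averaged model coincides with the latent one. The probability of this event tends to one as $h\to0$. $\blacksquare$

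To prove Proposition 1, note that the ratio of the $\mathcal N(\mu',v)$ density to the $\mathcal N(\mu,\tau^2)$ density has minimum
$$\epsilon=\frac{\tau}{\sqrt v}\exp\Big(-\frac{(\mu'-\mu)^2}{2(v-\tau^2)}\Big).$$
Hence $\mathcal N(\mu',v)=\epsilon\,\mathcal N(\mu,\tau^2)+(1-\epsilon)F$ for some law $F$, and $F$ is a mixture of the point masses $\mathcal N(y,0)$. Draw $\theta_i$ according to this decomposition, independently of $X_i$. Lemma 2 gives $\epsilon\,\mathbb P(\hat\alpha(X)=0)\le\beta$. $\blacksquare$

### A.3 Proof of Proposition 2

Add the test pair to the sample as point $n+1$. Let $E_j$ be the event that point $j$ is flagged and fewer than $q$ flagged points have a smaller score. The scores are almost surely distinct, so at most $q$ of these events occur. By exchangeability, $\mathbb P(E_{n+1})\le q/(n+1)=\beta/N$.

Given $X_{n+1}$, the decision is independent of $Y_{n+1}$. If the test point is accepted and flagged, then $E_{n+1}$ occurs. So (2) gives
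$$\frac1N\,\mathbb P\big(\hat\alpha(X_{n+1})=0,\ \sigma^2(X_{n+1})\ge\lambda\big)\le\mathbb P(E_{n+1})\le\frac\beta N.\qquad\blacksquare$$

### A.4 Proof of Proposition 3

Constants depend only on $s,d,L,k$. Put $\theta_j=\|\Pi_j(mp)\|_2^2$ and $B=\sum_{j=1}^J2^{-2js(k-1)}\theta_j$. The U-statistic in $T$, without the factor $C_1$, has expectation $B$.

*Step 1: $\mathbb Em^{2k}\le C(\rho^k+B)$.* Let $Q$ be a dyadic cube of side $2^{-j}$. Since $m\in\mathcal H(s,2L)$, there is a polynomial $\pi$ of degree less than $s$ with $|m-\pi|\le C2^{-js}$ on $Q$. With norms in $L^2(Q)$,
$$\|\Pi_j(mp)\|\,\|\pi\|\ge\int_Qmp\,\pi\ge L^{-1}\|\pi\|^2-C2^{-js}|Q|^{1/2}\|\pi\|.$$
Equivalence of norms on polynomials then gives
$$\sup_Q|m|\le C_0\big(|Q|^{-1/2}\|\Pi_j(mp)\|+2^{-js}\big),$$
where we take $C_0\ge L$. If $|m|>2C_02^{-js}$ somewhere on $Q$, it follows that $|Q|\le2^{2js}\|\Pi_j(mp)\|^2$. Summing over cubes, the set $\{|m|>2C_02^{-js}\}$ has volume at most $2^{2js}\theta_j$. Since $|m|\le2C_0$ everywhere,
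$$\int m^{2k}\le(2C_02^{-Js})^{2k}+\sum_{j=1}^J\big(2C_02^{-(j-1)s}\big)^{2k}2^{2js}\theta_j\le C(\rho^k+B).$$

*Step 2: the mean of $T$.* The polynomial $H_{2k}(m,u)$ is a linear combination of the monomials $m^{2j}u^{k-j}$, and the coefficient of $u^k$ is $(2k-1)!!\ge3$. As $k$ is even, Young's inequality gives
$$(|u|+m^2)^k\le H_{2k}(m,u)+Cm^{2k}.$$
By (3) and Step 1, we can choose $C_1$ so that
$$D:=\mathbb E(|u|+m^2)^k\le\mathbb ET+C\kappa_k.$$
Since $m$ and $u$ are bounded and $B\le C\,\mathbb Em^2$, we also have $|\mathbb ET|\le C(\mathbb Em^2+\mathbb Eu^2)$.

*Step 3: the variance of $T$.* The first sum in $T$ has variance at most $C/n$. The operator with kernel $G$ has bounded norm, and $\mathbb E[R_i^2\mid X_i]$ is bounded. By Hoeffding's formula, the U-statistic has variance at most $C(n^{-1}+n^{-2}\|G\|_2^2)$. The rank of $\Pi_j$ is at most $C2^{jd}$, so
$$\|G\|_2\le C\sum_{j=1}^J2^{j(d/2-2s(k-1))}\le C\big(J+2^{Jd/2}\rho^{k-1}\big).$$
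Now $2^{Jd/2}\le Cn\rho$ and $J\le C\sqrt n$. Hence $\operatorname{Var}T\le C\kappa_k^2$.

*Step 4: conclusion.* By Steps 2 and 3,
$$\mathbb E\frac{D}{T_++\kappa_k}\le\mathbb E\frac{T_++|T-\mathbb ET|+C\kappa_k}{T_++\kappa_k}\le C_2$$
for a suitable $C_2$. Markov's inequality in the fresh input gives $\mathbb P(|u|+m^2\ge\hat\delta)\le\mathbb E[D/\hat\delta^k]\le\beta$. The bound on $\mathbb E\hat\delta$ follows from Jensen's inequality and $\mathbb ET_+\le|\mathbb ET|+C\kappa_k$. $\blacksquare$

## Appendix B. Proof of Theorem 2

### B.1 Lower Bound

Let $N=5n\beta/\gamma^3$, $w=z_N\sqrt\lambda$ and $c(x)=c_N(\sigma^2(x))$. Let $a(x)$ be the probability that the rule accepts $x$ when the sample is drawn from $P$, and put $S=\{a\ge\gamma,\ \sigma^2<\lambda\}$. We claim that
$$B:=\mathbb E[ac\,\mathrm I_S]\le(1+\gamma)\beta. \tag{5}$$
Given (5), the function $a\mathrm I_S$ is feasible for $V_P(N,(1+\gamma)\beta)$. Moreover, $1-a\ge(1-\gamma)(1-a\mathrm I_S)$ on $\{\sigma^2<\lambda\}$. This proves (a).

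To prove (5), take $x$ with $v=\sigma^2(x)\in(0,\lambda)$. By the definition of $c=c(x)$, both $\phi_v$ and $c\phi_\lambda$ give mass $c/N$ to $\{|y|>w\}$. Therefore
$$g_x(y)=\phi_v(y)\,\mathrm I\{|y|\le w\}+c\,\phi_\lambda(y)\,\mathrm I\{|y|>w\}$$
is a probability density within total variation $c/N$ of $\phi_v$. The ratio $\phi_v/\phi_\lambda$ decreases in $|y|$, and $c$ is a weighted average of it over $|y|>w$. Hence $\phi_v\ge c\phi_\lambda$ on $[-w,w]$, and $g_x\ge c\phi_\lambda$ everywhere. So $g_x$ is a mixture that gives weight $c$ to $\mathcal N(0,\lambda)$ and the remaining weight to point masses.

Suppose that (5) fails, and put $t=(1+\gamma)\beta/B<1$. Define a law $Q$ by modifying $P$ as follows: at each $x\in S$ with $\sigma^2(x)>0$, with probability $t$, draw $Y-f(x)$ from $g_x$. This is a latent model as in Lemma 2. Its latent variance equals $\lambda$ with conditional probability at least $tc(x)\mathrm I_S(x)$. Put $M=t\,\mathbb E[c\,\mathrm I_S]$. Then
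$$M\le tB/\gamma\le2\beta/\gamma,\qquad \mathrm{TV}(P^n,Q^n)\le nM/N.$$
When the sample is drawn from $Q$, the rule accepts $x$ with probability at least $a(x)-nM/N$. Lemma 2 now gives
$$\beta\ge tB-\frac{nM^2}N\ge(1+\gamma)\beta-\frac45\gamma\beta>\beta,$$
a contradiction. $\blacksquare$

### B.2 Upper Bound

Put $e=\eta\lambda$ and $\hat c(x)=N\,\mathbb P(|Y-\hat f(X)|>w\mid X=x)$. We regard the tie-breaking variable as part of the input. The set $A_1=\{\hat\sigma^2<\lambda\}$ is an initial segment of the order of scores.

If $\mathbb E[\hat c\,\mathrm I_{A_1}]\le(1-\gamma)\beta$, let $A=A_1$. Otherwise let $A\subset A_1$ be an initial segment with $\mathbb E[\hat c\,\mathrm I_A]=(1-\gamma)\beta$. It exists because the scores have no atoms.

The number of flagged points in $A$ is binomial with mean at most $(1-\gamma)q$. By Chernoff's bound, it is less than $q$ with probability at least $1-e^{-\gamma^2q/2}$, and then all of $A$ is accepted. Every accepted point has $\sigma^2<\lambda+e$, and $(\hat f-f)^2\le e$ everywhere. Thus
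$$\mathcal E_P\le\mathbb E[\Delta^+\mathrm I_{A^c}]+\lambda\big(2\eta+e^{-\gamma^2q/2}\big).$$
It remains to show that $\mathbb E[\Delta^+\mathrm I_{A^c}]\le\mathbb E[(1-a)\Delta^+]+e$ for every $a$ that is feasible for $V_P(N,(1-3\gamma)\beta)$. In the first case $\Delta^+\le e$ outside $A$, and we are done.

In the second case there is $v_0\le\lambda$ with $\hat\sigma^2\le v_0$ on $A$ and $\hat\sigma^2\ge v_0$ outside $A$. Put $v_1=(v_0-e)_+$ and $v'=\min\{\sigma^2,v_1\}$. Then $\sigma^2\le v'+2e$ on $A$, and $\sigma^2\ge v_1$ outside $A$. As $w\ge\sqrt\lambda$, we have $|\hat f-f|\le\eta w$. So on $A$, by Lemma 1,
$$\hat c\le c_N\big(\sigma^2/(1-\eta)^2\big)\le c_N(\sigma^2+3e)\le c_N(v'+5e)\le(1+\gamma)c_N(v')+1/n.$$

We claim that $\mathbb Ea\le\mathbb P(A)$. If not, then $\mathbb E[a\mathrm I_{A^c}]>\mathbb E[(1-a)\mathrm I_A]$, and
$$\mathbb E[a\,c_N(\sigma^2)]\ge\mathbb E[a\,c_N(v')\mathrm I_A]+c_N(v_1)\,\mathbb E[(1-a)\mathrm I_A]\ge\mathbb E[c_N(v')\mathrm I_A]\ge\frac{(1-\gamma)\beta-1/n}{1+\gamma}.$$
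The assumptions on $q$ and $N$ give $\gamma n\beta\ge1$, so the right side exceeds $(1-3\gamma)\beta$. This contradicts feasibility and proves the claim.

Finally, $\Delta^+\le\lambda-v_0+e$ outside $A$ and $\Delta^+\ge\lambda-v_0-e$ on $A$. Therefore
$$\mathbb E[(a-\mathrm I_A)\Delta^+]\le(\lambda-v_0)\big(\mathbb Ea-\mathbb P(A)\big)+e\le e.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 1

For the upper bounds, fit the estimators of Assumption 1 on half of the sample, truncate them to $[-L,L]$ and $[0,L]$, and run the algorithm on the other half. The level holds conditionally on the first half. The event that the estimators are inaccurate adds $O(n^{-1/2})$ to the risk. Halving $n$ changes neither the orders nor the leading constant in (a).

### C.1 Part (a)

Put $\ell=\log(1/\beta)$. Both values of $N$ used below satisfy $z_N^2/2=(1+o(1))(\log n-\ell)$, uniformly in the stated range of $\beta$.

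For the upper bound, apply Theorem 2(b) with $\gamma=1/6$ and $q=\lceil\log^2n\rceil$. The remainder is $o(1/\log n)$. Let
$$\Delta_1=\frac{\lambda\log(2/\beta)}{\log(2/\beta)+z_N^2/2}.$$
By (4), $c_N(\lambda-\Delta_1)\le\beta/2$, so $a=\mathrm I\{\sigma^2\le\lambda-\Delta_1\}$ is feasible. Hence $V_P(N,\beta/2)\le\Delta_1=(1+o(1))\lambda\log(2/\beta)/\log n$.

For the lower bound, fix $\theta\in(0,1)$ and $\gamma$, and take $v=\lambda(1-\theta\ell/\log n)$. By (4), $c_N(v)\ge\sqrt{1-\theta}\,\beta^{\theta+o(1)}$. Theorem 2(a) gives
$$\mathcal E_{P_v}\ge(1-\gamma)\,\frac{\theta\lambda\ell}{\log n}\Big(1-\frac{(1+\gamma)\beta^{1-\theta-o(1)}}{\sqrt{1-\theta}}\Big).$$
For $\theta=1/2$, $\gamma=1/4$ and $\beta\le1/32$, the last factor exceeds $1/2$ for large $n$. If $\beta\to0$, the last factor tends to one, and we then let $\theta\to1$ and $\gamma\to0$. $\blacksquare$

### C.2 Part (b), Upper Bound

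Replace $\hat f$ by the closest element of a finite $n^{-1/4}$-net of $\mathcal H(s,L)$ in the uniform norm. This keeps the accuracy $O(n^{-1/4})$. Run Algorithm 2 with the minimizing $k\le K+2$.

When the decision at $x$ is wrong, $|\sigma^2(x)-\lambda|\le|u(x)|+\hat\delta$. By Proposition 3 and $\kappa_k\ge n^{-1/2}$,
$$\mathcal E_P\le\mathbb Em^2+\mathbb E|u|+\mathbb E\hat\delta\le C\big(n^{-1/4}+r_n(\beta)\big).$$
This suffices, since $r_n(\beta)\ge n^{-1/4}$. $\blacksquare$

### C.3 Part (b), Lower Bound

We use small constants $c\le c_1\le1$, where $c_1$ is chosen first and $c$ second. Constants $C$ do not depend on them. Put
$$\Delta=c\,r_n(\beta),\qquad v=\lambda-\Delta,\qquad\epsilon=8\beta\le1/4.$$
Since $r_n(\beta)\le1$, we may assume that $v\ge\lambda/2$. The definition of $r_n$ gives
$$\epsilon\Delta^k\le8c^k\rho^k\quad(k\text{ even},\ 2\le k\le K),\qquad\epsilon\Delta^{K+2}\le8c^{K+2}n^{-1/2}. \tag{6}$$
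If $K\ge2$, so that $s\le d/12$, set $\tau^2=c_1\rho$ and $1/h=\lceil n^{2/(4s+d)}\rceil$. If $K=0$, set $\tau=0$ and $1/h=\lceil n^{3/d}\rceil$. In both cases $nh^d\le n^{-1/2}$.

*Step 1: cancelling moments.* Let $(\xi,\upsilon)$ equal $(0,\Delta)$ with probability $\epsilon$, equal $(0,-\Delta)$ with probability $\epsilon$, and equal $(\tau\zeta,-\tau^2)$ otherwise. We construct a variable $\zeta$ with $|\zeta|\le C$ such that
$$\mathbb EH_l(\xi,\upsilon)=0,\qquad1\le l\le2K+3. \tag{7}$$
The first two atoms contribute $2\epsilon(l-1)!!\,\Delta^{l/2}$ when $4\mid l$, and zero otherwise. So for $K=0$ we may take $\zeta=0$.

Let $K\ge2$ and write $\mathrm{He}_l=H_l(\cdot,-1)$. Since $H_l(\tau\zeta,-\tau^2)=\tau^l\,\mathrm{He}_l(\zeta)$, we need $\mathbb E\,\mathrm{He}_l(\zeta)=g_l$ for $1\le l\le2K+3$, where
$$g_l=-\frac{2\epsilon\,(l-1)!!\,\Delta^{l/2}}{(1-2\epsilon)\,\tau^l}\,\mathrm I\{4\mid l\}.$$
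By (6), $|g_l|\le Cc/c_1$. Let $x_i$ and $\omega_i>0$ be the nodes and weights of the Gauss quadrature for $\mathcal N(0,1)$ with $2K+4$ nodes. It is exact up to degree $4K+7$. Set
$$\mathbb P(\zeta=x_i)=\omega_i\Big(1+\sum_{l=1}^{2K+3}g_l\,\mathrm{He}_l(x_i)/l!\Big).$$
These numbers are positive when $c/c_1$ is small. By orthogonality, they sum to one and give the required moments.

*Step 2: the prior.* Take a smooth $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$, and equal to one on a set of volume at least $7/8$. Split $[0,1]^d$ into cubes $Q$ of side $h$, and let $\varphi_Q$ be the copy of $\varphi$ rescaled to $Q$. Draw independent copies $(\xi_Q,\upsilon_Q)$ of $(\xi,\upsilon)$. Let $X$ be uniform and set
$$f=\xi_Q\varphi_Q,\qquad\sigma^2=v+\upsilon_Q\varphi_Q^2\qquad\text{on }Q.$$
We have $|\xi_Q|\le C\sqrt{c_1}\,h^s$, and $0<\sigma^2\le\lambda$ for small $c_1$. So for small $c_1$ every realization lies in $\mathcal G_s$. Let $\bar P$ be the law of the sample averaged over this prior.

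*Step 3: a single cube.* Condition on the design, and consider a cube containing $j\le3$ sample points, at which $\varphi_Q$ takes the values $\varphi_1,\dots,\varphi_j$. Expand the likelihood ratio of the responses under $\bar P$ against $\mathcal N(0,v)^{\otimes j}$ in Hermite polynomials. It is square integrable because $\sigma^2<2v$. By (3) and homogeneity of $H_l$, the $\chi^2$-divergence equals
$$\sum_{l\in\mathbb N_0^j\setminus\{0\}}\ \Big(\mathbb E\prod_iH_{l_i}(\xi,\upsilon)\Big)^2\prod_i\frac{\varphi_i^{2l_i}}{l_i!\,v^{l_i}}. \tag{8}$$
Put $W=\max\{|\xi|,|\upsilon|^{1/2}\}$. For small $c_1$ we have $W\le\sqrt v/8$. The coefficients of $H_l$ are nonnegative, so
$$|H_l(\xi,\upsilon)|\le W^l\,\mathbb E(1+Z)^l\le(4W)^l\sqrt{l!}.$$
For any fixed $l_0$, the terms of (8) with $|l|=\sum_il_i\ge l_0$ therefore sum to at most
$$\sum_{|l|\ge l_0}(16/v)^{|l|}\big(\mathbb EW^{|l|}\big)^2\le C\big(\mathbb EW^{l_0}\big)^2\le C\big(\tau^{l_0}+\epsilon\Delta^{l_0/2}\big)^2. \tag{9}$$

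For $j=1$, use (7) and take $l_0=2K+4$. By (6) and $\rho^{K+2}<n^{-1/2}$, the divergence is at most $Cc_1^2/n$.

For $j=2,3$, take $l_0=4$. In the terms with $|l|\le3$, the atoms $(0,\pm\Delta)$ cancel each other. The terms with $|l|=1$ vanish because $\mathbb E\xi=0$, and those with $|l|\in\{2,3\}$ are at most $C\tau^4$. So the divergence is at most $C(\tau^2+\epsilon\Delta^2)^2$.

*Step 4: the whole sample.* The probability that some cube contains four sample points is at most $n^4h^{3d}\le n^{-1/2}$. The expected number of cubes with at least two points is at most $n^2h^d$. Given the design, the cubes are independent under both laws. Hence
$$\mathrm{TV}(\bar P,P_v^n)\le n^{-1/2}+C\big\{c_1^2+n^2h^d(\tau^2+\epsilon\Delta^2)^2\big\}^{1/2}.$$
If $K\ge2$, then $n^2h^d\le\rho^{-2}$ and, by (6), $\tau^2+\epsilon\Delta^2\le Cc_1\rho$. If $K=0$, then $n^2h^d\le1/n$. In both cases the distance is at most $1/8$ for small $c_1$ and large $n$.

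*Step 5: conclusion.* Let the rule have level $\beta$ over $\mathcal G_s$, and let $Q$ be the cube of the fresh input $X$. Let $E$ be the event that $X$ is accepted, $\varphi_Q(X)=1$, and $Q$ contains no sample point. When $Q$ contains no sample point, $\upsilon_Q$ is independent of the sample. On $E$ we therefore have $\sigma^2(X)=\lambda$ with conditional probability $\epsilon$. Averaging (1) over the prior gives $\bar P(E)\le\beta/\epsilon=1/8$. Under $P_v$, the acceptance probability is then at most
$$\bar P(E)+\mathrm{TV}(\bar P,P_v^n)+\tfrac18+nh^d\le\tfrac12$$
for large $n$. Thus $\mathcal E_{P_v}\ge\Delta/2=c\,r_n(\beta)/2$. $\blacksquare$

### C.4 Part (c)

A rule of level $\beta$ over $\mathcal G$ has that level over $\mathcal G_s$, so (a) gives the upper bound.

For the lower bound, fix $v\in((1-b)\lambda,\lambda)$ and put $\epsilon=\beta\log n$. Consider the latent model with uniform design and zero mean, in which the variance is $\lambda$ with probability $\epsilon$ and $v$ otherwise. Its response density is $\phi_v+\epsilon(\phi_\lambda-\phi_v)$. Choose $t$ with $1-b<t<v/\lambda$, and set $w^2=2\lambda t\log n$. Bounding the Hellinger integrand by the $\chi^2$ integrand on $[-w,w]$, and by the absolute difference elsewhere, we obtain
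$$\mathrm{Hel}^2\le\epsilon^2\Big(1+\int_{-w}^w\frac{\phi_\lambda^2}{\phi_v}\Big)+2\epsilon n^{-t}\le C\epsilon^2\sqrt{\log n}\;n^{t(\lambda/v-2)_+}+2\epsilon n^{-t}.$$
This is $o(1/n)$, because $2b>1$, $b+t>1$ and $2b+2t-t\lambda/v>1$. So the law of the latent sample is within total variation $o(1)$ of $P_v^n$.

Lemma 2 with $\Theta=\{0\}\times\{v,\lambda\}$ involves only laws in $\mathcal G_s$. It bounds the acceptance probability in the latent model by $\beta/\epsilon=o(1)$. Hence $\mathcal E_{P_v}\ge(1-o(1))(\lambda-v)$. Letting $v\downarrow(1-b)\lambda$ completes the proof. $\blacksquare$
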